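# A Short Proof of Termination of SMO Algorithm by Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential minimal optimization (SMO) trains a support vector machine by updating two variables at a time. Takahashi and Nishi, completing an argument of Keerthi and Gilbert, proved that it terminates for every positive tolerance, however the violating pairs are selected. We give a short, self-contained proof of this theorem. The key observation is that a step ending on the boundary creates no new subset sum of the signed variables modulo the penalty constant. The proof needs neither convergence of the iterates nor a case analysis of labels and bounds.

**Index Terms**—Support vector machines (SVMs), sequential minimal optimization (SMO), finite termination, subset sums

## I. INTRODUCTION

Training a support vector machine (SVM) amounts to solving a quadratic programming (QP) problem with one variable per sample. For large data sets the matrix of this problem does not fit in memory, so it is usual to optimize a few variables at a time. Sequential minimal optimization (SMO), introduced by Platt [1] and refined by Keerthi *et al.* [2], uses only two.

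The basic theoretical question is whether SMO stops when each iteration may select *any* pair that violates the optimality condition by more than a fixed tolerance. Keerthi and Gilbert [3] stated that it does. Takahashi and Nishi [4] found a gap in their argument and closed it by studying how the iterates move near their limit.

Other analyses treat particular selection rules. Lin [5] proved asymptotic convergence for the maximal violating pair, and López and Dorronsoro [6] gave a simpler proof covering both that rule and the second-order rule. Their work is the closest to ours. As described in [7], it combines a lower bound on the gain of an unclipped step with a bound on the number of consecutive clipped steps. (We rely on that description and have not examined the original proof of the second bound.) For the pairwise Frank–Wolfe method, Lacoste-Julien and Jaggi [8] bound the corresponding runs by separating drop steps from swap steps and counting the arrangements of the weights, none of which can be visited twice.

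The aim of this paper is a simpler proof of the theorem of [4], with no restriction on the selection rule. We borrow the division into clipped and unclipped steps from [6], and the use of strict descent on a finite set of points from [8]. Our contribution is Lemma 2, which supplies that finite set through one observation valid for all clipped steps. We have not seen it used for this purpose. Section II fixes the notation, and Section III states the algorithm, recalls the earlier proof and gives the new one.

## II. DUAL PROBLEM AND VIOLATING PAIRS

Let $\mathbf{x}_1,\dots,\mathbf{x}_l$ be training patterns with labels $y_1,\dots,y_l\in\{1,-1\}$. Fix a symmetric kernel $K$ and a constant $C>0$, and let $Q=[q_{ij}]$ with $q_{ij}=y_iy_jK(\mathbf{x}_i,\mathbf{x}_j)$.

*Problem 1:* Minimize

$$W(\boldsymbol\alpha)=\frac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\sum_{m=1}^l\alpha_m$$

over all $\boldsymbol\alpha\in[0,C]^l$ with $\sum_{m=1}^l y_m\alpha_m=0$.

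Following [2], for a feasible $\boldsymbol\alpha$ we put $F_m(\boldsymbol\alpha)=y_m\,\partial W(\boldsymbol\alpha)/\partial\alpha_m$ and

$$\begin{aligned}
I_{up}(\boldsymbol\alpha)&=\{m\mid y_m=1,\ \alpha_m<C\}\cup\{m\mid y_m=-1,\ \alpha_m>0\},\\
I_{low}(\boldsymbol\alpha)&=\{m\mid y_m=1,\ \alpha_m>0\}\cup\{m\mid y_m=-1,\ \alpha_m<C\}.
\end{aligned}$$

Given a tolerance $\tau>0$, we call $(i,j)$ a *$\tau$-violating pair* at $\boldsymbol\alpha$ if

$$i\in I_{up}(\boldsymbol\alpha),\qquad j\in I_{low}(\boldsymbol\alpha),\qquad F_j(\boldsymbol\alpha)-F_i(\boldsymbol\alpha)>\tau. \tag{1}$$

A feasible point with no such pair is *$\tau$-optimal*. This is the usual relaxation of the Karush–Kuhn–Tucker conditions, and it is the stopping criterion of [4].

## III. TERMINATION OF SMO ALGORITHM

We study the same algorithm as [4].

*Algorithm 1 (SMO algorithm):*

1. Start with $k=0$ and $\boldsymbol\alpha(0)=\mathbf 0$.
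2. Stop if $\boldsymbol\alpha(k)$ is $\tau$-optimal.
3. Select any $\tau$-violating pair $(i,j)$ at $\boldsymbol\alpha(k)$. Let $\boldsymbol\alpha(k+1)$ be any minimizer of $W$ among the feasible points that agree with $\boldsymbol\alpha(k)$ outside $\{i,j\}$. Increase $k$ by one and return to 2).

We call an update a *boundary step* if $\alpha_i(k+1)$ or $\alpha_j(k+1)$ lies in $\{0,C\}$, and an *interior step* otherwise.

The proof in [3], [4] first shows that an infinite execution converges, and that each pair of variables selected infinitely often tends to a corner of $[0,C]^2$. An examination of eight combinations of labels and corners then shows that each such pair forces the existence of further ones. This produces an endless chain of distinct indices, which is impossible.

None of these facts is needed below. We use two lemmas, of which the first is the standard line-search computation for SMO (see [1], [7]).

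*Lemma 1:* Every step strictly decreases $W$. Every interior step decreases it by at least $\tau^2/(2M)$, where $M=1+4\max_{r,s}|q_{rs}|$.

*Proof:* Let $(i,j)$ be the pair selected at $\boldsymbol\alpha$, and put $\mathbf d=y_i\mathbf e_i-y_j\mathbf e_j$, where $\mathbf e_m$ is the $m$-th unit vector. By the equality constraint, the step minimizes $W$ over the points $\boldsymbol\alpha+t\mathbf d$ in $[0,C]^l$. On this line,

$$W(\boldsymbol\alpha)-W(\boldsymbol\alpha+t\mathbf d)=gt-\tfrac12\eta t^2, \tag{2}$$

where $g=F_j(\boldsymbol\alpha)-F_i(\boldsymbol\alpha)>\tau$ and $\eta=\mathbf d^TQ\mathbf d\le M$. By (1), every sufficiently small $t>0$ is feasible and makes (2) positive. This proves the first claim.

In an interior step, the derivative of (2) vanishes at the chosen $t$, so $\eta t=g$. Hence $\eta\ne0$ and the decrease equals $g^2/(2\eta)$. Since the decrease is positive, we have $0<\eta\le M$, and the second claim follows. ■

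To handle boundary steps, consider the subset sums of the numbers $y_m\alpha_m$, up to multiples of $C$:

$$R(\boldsymbol\alpha)=\Big\{nC+\sum_{m\in A}y_m\alpha_m\ \Big|\ n\in\mathbb Z,\ A\subseteq\{1,\dots,l\}\Big\}.$$

*Lemma 2:* If a boundary step takes $\boldsymbol\alpha$ to $\boldsymbol\alpha'$, then $R(\boldsymbol\alpha')\subseteq R(\boldsymbol\alpha)$.

*Proof:* Name the two updated indices $p$ and $q$ so that $\alpha'_p\in\{0,C\}$, and consider a sum $\sum_{m\in A}y_m\alpha'_m$. Inserting $p$ into $A$ or deleting it changes this sum by a multiple of $C$, so we may assume that $A$ contains both of $p,q$ or neither. The sum then equals $\sum_{m\in A}y_m\alpha_m$, because the step preserves $y_p\alpha_p+y_q\alpha_q$ and all the other variables. ■

The theorem now follows.

*Theorem 1:* For every $\tau>0$ and every selection of $\tau$-violating pairs, Algorithm 1 stops after finitely many iterations.

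*Proof:* Suppose that an execution does not stop. Since $W$ is bounded below on $[0,C]^l$, Lemma 1 allows only finitely many interior steps. Thus all steps from some iteration $k_0$ onward are boundary steps. By Lemma 2,

$$y_m\alpha_m(k)\in R(\boldsymbol\alpha(k))\subseteq R(\boldsymbol\alpha(k_0))\qquad\text{for all } m \text{ and all } k\ge k_0.$$

The set $R(\boldsymbol\alpha(k_0))$ is a union of at most $2^l$ translates of $C\mathbb Z$, so it has finitely many points in $[-C,C]$. Hence the iterates take only finitely many values, and two of them coincide. This contradicts the strict decrease of $W$. ■

The two remarks below are extensions and play no part in the proof above.

*Remark 1:* We used neither $\boldsymbol\alpha(0)=\mathbf 0$ nor Mercer's condition, which is assumed in [4]. Theorem 1 therefore holds for any feasible starting point and any symmetric $Q$, including indefinite ones.

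*Remark 2:* The conclusion of [4] mentions an extension to more general QP problems. For the following class, one extra argument suffices. Let $W$ be a convex quadratic function, bounded below on the set

$$\sum_m y_m\alpha_m=c,\qquad a_m\le\alpha_m\le b_m\quad(m=1,\dots,l),$$

where $y_m\neq0$ and $-\infty\le a_m<b_m\le\infty$. Taking $y_m\alpha_m$ as the variables, we may assume that all $y_m=1$. Then $I_{up}=\{m\mid\alpha_m<b_m\}$ and $I_{low}=\{m\mid\alpha_m>a_m\}$, and a boundary step is one that leaves an updated variable at one of its bounds. Lemma 1 holds as before, with $Q$ the Hessian of $W$. An infinite execution from a feasible point would therefore eventually consist of boundary steps.

Since $\eta\ge0$ and (2) is positive, each step has $t>0$. Its optimality gives $\eta t\le g$, so it decreases $W$ by at least $\tau t/2$. The step lengths are thus summable and the iterates converge, as observed in [3]. Consequently, from some iteration onward, each $\alpha_m(k)$ meets at most one of its two bounds. Call that bound $u_m$, and put $u_m=0$ if it meets neither.

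Every sufficiently late step now sets an updated coordinate of $\boldsymbol\alpha-\mathbf u$ to zero. The proof of Lemma 2, applied to $\boldsymbol\alpha-\mathbf u$ with $C$ replaced by $0$, shows that such a step creates no new subset sum of these coordinates. The iterates again take finitely many values, contradicting strict decrease.

## IV. CONCLUSION

We have given a short proof that SMO terminates under arbitrary selection of $\tau$-violating pairs. Interior steps are finite in number because each lowers the objective by at least a fixed amount. A run of boundary steps is finite because it creates no new subset sums modulo $C$ and never revisits a point. Lemma 2 depends on exactly two variables being updated, and we leave open whether a similar argument applies to larger working sets.
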